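# THE PRICE OF CREDIT ASSIGNMENT: A TRICHOTOMY FOR STRUCTURED PREDICTION WITH NO INCREMENTAL FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bandit structured prediction in which a learner makes $H$ decisions and observes only the sum of their costs. We determine what the missing per-step feedback is worth, with no realizability assumption. For every nontrivial aperiodic integer cost matrix, the minimax sample complexity exceeds that of full supervision by a factor of order exactly $1$, $\sqrt H$ or $H$, and linear programming decides which. The three cases occur for Hamming loss, absolute error and squared error respectively. The optimal learner is a reduction to one call of a cost-sensitive supervised learner. We also determine the minimax regret, which passes through a $T^{2/3}$ phase in the first two cases. For Hamming loss we obtain the dependence on the number of tags $K$ up to a factor $\log K$, and extend the supervised rate to non-additive $L_p$ losses.

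## 1 INTRODUCTION

A user can often say how many mistakes an output contains more easily than correct it. Learning from such a number raises the credit assignment problem: many decisions were made, and the number does not say which were wrong. Daumé, Langford & Sharaf (2018) address this with RESLOPE, which subtracts predicted costs from the episodic loss and trains on the residual. Their guarantees assume realizability and compare the learner to a reference policy or to its own one-step deviations. Their experiments leave a large gap to supervised learning. They also find that many deviations per episode work better than one, and that learning slows when per-step costs are combined by an $L_p$ norm.

We ask how much of this difficulty is inherent. For $N$ policies, horizon $H$ and $K$ actions, linear bandit methods reach excess loss $\epsilon$ in $O(HK\log N/\epsilon^2)$ episodes (Bubeck et al., 2012; Swaminathan et al., 2017). A supervised learner needs $O(\log N/\epsilon^2)$ examples. The factor $H$ is known to be necessary when per-step costs are arbitrary (Cohen et al., 2017), but in structured prediction they come from a known comparison of a prediction with a hidden label.

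We show that this comparison determines the price of credit assignment, and that the price takes only three values (§3.3). Two losses used by Daumé et al. fall in different classes. Under Hamming loss, one number per sentence is as good, in the minimax sense, as the whole label sequence. Under their distance-sensitive loss the price is $\sqrt H$, attained by making about $\sqrt H$ deviations per episode. We then treat large tag sets (§3.4) and non-additive losses (§4).

## 2 PROBLEM FORMULATION AND BACKGROUND

There is a set $\mathcal A$ of $K$ actions, a finite set $\mathcal B$ of labels, and a known matrix $C$ of nonnegative integer costs $C(a,b)$. In each episode the environment picks an input $x$ and hidden labels $\theta\in\mathcal B^H$. The learner sees $x$, outputs a *guess* $y\in\mathcal A^H$, and observes only
$$S=\sum_{h=1}^H C(y_h,\theta_h).$$
Its loss is $\ell(y,\theta)=S/H$. A policy $\pi$ maps inputs to guesses; a recurrent policy does so by being run to the end of the input. We write $\pi_h$ for $\pi(x)_h$. The learner competes with a class $\Pi$ of at most $N\ge2$ policies, and $L=\ln N$.

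The *regret* on a fixed sequence of $T$ examples is the learner's expected total loss minus that of the best policy in $\Pi$. For i.i.d. examples, the learner may instead return a possibly randomized predictor, whose *excess loss* is its expected loss minus that of the best policy. Let $\mathrm{Reg}(T)$ be the minimax regret, and $n(\epsilon)$ the minimax number of episodes needed for expected excess loss $\epsilon$. Both are worst cases over input spaces and classes of size $N$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants, and $c,c'$ denote small positive constants. These depend only on the matrix $C$, except in Theorems 2 and 3 and their proofs, where they are absolute.

### 2.1 Per-Step Costs

Let $c_a=C(a,\cdot)$ be the row of action $a$; we take the rows to be distinct. An action is *essential* if it is the unique minimizer of $\langle c_a,\nu\rangle$ for some label distribution $\nu$. The matrix is *nontrivial* if it has at least two essential actions. Otherwise one action is always optimal and there is nothing to learn.

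The matrix is *aperiodic* if, in every non-constant row, the differences between entries have greatest common divisor one. It suffices that each such row contain both 0 and 1. This excludes arithmetic leaks, such as reading one step's cost from the parity of $S$.

### 2.2 Exponential Weights

An *experiment* takes an input $x$ and a distribution $w$ on $\Pi$, draws a guess, and uses $S$ to compute an estimate $X_\pi$ for every policy. We require that $\mathbb E X_\pi-\ell(\pi(x),\theta)$ not depend on $\pi$. The experiment is *$(V,R)$-good* if, for all $x,\theta,w$,
$$\textstyle\sum_\pi w_\pi\,\mathbb E X_\pi^2\le V\quad\text{and}\quad X_\pi\ge-R .$$
We also call it $(V,0)$-good if instead $\mathbb E X_\pi^2\le V$ for every $\pi$. The next two facts are standard, and are proved in Appendix A.

**Lemma 1.** *If a $(V,R)$-good experiment is run with probability $\gamma$ in each episode, exponential weights produces distributions $w_t$ with*
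$$\mathbb E\sum_t\mathbb E_{\pi\sim w_t}\ell(\pi(x_t),\theta_t)-\min_\pi\sum_t\ell(\pi(x_t),\theta_t)=O\big(\sqrt{VLT/\gamma}+RL/\gamma\big).$$

Following $\pi\sim w_t$ in the other episodes gives this regret plus $O(\gamma T)$. Taking $\gamma=1$ and returning $w_t$ for a uniformly random $t$ gives excess loss $O(\sqrt{VL/T}+RL/T)$.

**Proposition 1.** *Up to a factor $O(\max C)$, $\mathrm{Reg}(T)$ is at most $\sqrt{HKLT}$. If every per-step cost is revealed, the bound improves to $\sqrt{(1+K/H)LT}$.*

For a fixed matrix, incremental feedback therefore gives regret $O(\sqrt{LT})$ and sample complexity $O(L/\epsilon^2)$. These rates are optimal even under full supervision, since making all $H$ steps copies of one step gives ordinary agnostic classification.

## 3 PROPOSED APPROACH

Suppose you want to compare several study guides by taking multiple-choice exams on which only your total score is returned. If you answer carefully and score well, you cannot tell whether your guide was good or the exam was easy. If you answer at random, your expected score is known in advance, whatever the exam. The gap between your actual and expected scores is then due entirely to your own coin flips, and a guide that predicts this gap must know some of the answers.

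### 3.1 Key Idea: Making the Loss Predictable

RESLOPE learns to predict the costs that it subtracts from the episodic loss. We choose actions whose expected costs are already known. A distribution $q$ on actions is an *equalizer* if
$$\textstyle\sum_a q_a\,C(a,b)=\mu\quad\text{for every label } b$$
and some number $\mu$. Let $F$ be the union of the supports of all equalizers. Let $\mathcal V$ be the linear span of the constant vector and the rows $c_a$, $a\in F$. Define the *price*
$$
\kappa=\begin{cases}
1&\text{if some row is constant, or }c_a-c_{a'}\in\mathcal V\text{ for all essential }a,a',\\
H&\text{if there is no equalizer},\\
\sqrt H&\text{otherwise.}
\end{cases}
$$
For a nontrivial matrix the first two cases are disjoint, because two essential rows cannot differ by a constant. Both $F$ and the essential actions can be found by linear programming.

The middle case comes from a trade-off. Leaving the equalizer at $j$ steps produces a signal of size $\sqrt j$. It also shifts the total by an unknown amount of size $j$, on top of fluctuations of size $\sqrt H$. The variance $(j^2+H)/j$ is smallest at $j=\sqrt H$.

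**Algorithm 1** Residual estimation around an equalizer

*Require:* background distribution $q$ with value $\mu$, number of deviations $j$, deviation distribution $\sigma$, decoders $\varphi_a:\mathcal A\to\mathbb R$, offsets $\beta_a$.

1. Draw a uniformly random set $J$ of $j$ steps.
2. Independently draw $y_h\sim\sigma$ for $h\in J$ and $y_h\sim q$ for $h\notin J$.
3. Observe $S$ and form the residual $S-H\mu$.
4. Set $\hat c_h(a)=\beta_a+\frac Hj\,\mathbf 1[h\in J]\,(S-H\mu)\,\varphi_a(y_h)$ for all $h,a$.
5. Return $X_\pi=\frac1H\sum_h\hat c_h(\pi_h)$.

### 3.2 Deviation Designs and the Supervised Oracle

We use four designs.

| Design | Case | $q$ | $j$ | $\sigma$ | $\kappa$ |
|---|---|---|---|---|---|
| A | essential differences lie in $\mathcal V$ | equalizer with support $F$ | $H$ | $q$ | $1$ |
| B | some row is constant | that action | $1$ | uniform | $1$ |
| C | any other matrix with an equalizer | any equalizer | $\lceil\sqrt H\rceil$ | uniform | $\sqrt H$ |
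| D | no equalizer | unused, $\mu=0$ | $H$ | uniform | $H$ |

In designs B–D, $\varphi_a(y)=K\mathbf 1[y=a]-1$ and $\beta_a=0$. The decoders for design A solve a linear system (Appendix B.1).

None of the designs depends on the policy class or on earlier episodes. For i.i.d. data, the learner logs $T$ episodes and passes the costs $\hat c_h$ once to a cost-sensitive oracle that minimizes their total over $\Pi$.

### 3.3 Theoretical Analysis

Our main result says that this reduction is optimal and identifies the optimal regret.

**Theorem 1.** *Let $C$ be nontrivial and aperiodic. For all $H\ge2$, $N\ge2^H$, $T\ge1$ and $\epsilon\le c$,*
$$n(\epsilon)\asymp\frac{\kappa L}{\epsilon^2},\qquad \mathrm{Reg}(T)\asymp\min\Big\{T,\ (\kappa L)^{1/3}T^{2/3},\ \sqrt{HLT}\Big\}.$$
*The upper bounds hold for every $N\ge2$ and without aperiodicity. Algorithm 1 with one oracle call attains the sample complexity.*

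The proof is in Appendix B. All three prices occur for familiar losses. In the first three examples below, $\mathcal A=\mathcal B=\{1,\dots,K\}$ and $K\ge3$.

- **Hamming loss.** The uniform distribution equalizes, so $F=\mathcal A$ and $\kappa=1$.
- **Absolute error $|a-b|$.** The second difference of $\sum_aq_a|a-b|$ at an interior $b$ is $2q_b$. The only equalizer is therefore uniform on $\{1,K\}$, and $\mathcal V$ consists of the affine functions. Every action is essential and $c_2-c_1$ is not affine, so $\kappa=\sqrt H$.
- **Squared error $(a-b)^2$.** Every mixture of rows has leading term $b^2$, so $\kappa=H$.
- **Arbitrary binary costs**, with $\mathcal B=\{0,1\}^K$ and $C(a,b)=b_a$. No mixture has the same cost on the all-zero and all-one labels, so $\kappa=H$.

Adding an abstention action with a fixed cost moves any loss to $\kappa=1$.

Regret behaves differently from sample complexity. Even when $\kappa=1$, playing the equalizer costs a constant per episode. The best regret bound that is independent of $H$ is then of order $L^{1/3}T^{2/3}$, whereas incremental feedback allows $\sqrt{LT}$.

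### 3.4 Large Tag Sets

Theorem 1 treats $K$ as a constant. For Hamming loss we can track it.

**Theorem 2.** *For Hamming loss on $K\ge2$ tags, all $H,T\ge1$, $N\ge 2$ and $\epsilon\le1$,*
$$n(\epsilon)\lesssim\Big(\frac1{\epsilon^2}+\frac K{H\epsilon}\Big)L,\qquad \mathrm{Reg}(T)\lesssim\min\Big\{T,\ L^{1/3}T^{2/3}+\sqrt{KLT/H},\ \sqrt{HKLT}\Big\}.$$
*If $N\ge K^H$, $\ln K\le cH$ and $\epsilon\le c$, both inequalities hold in reverse with $L$ replaced by $L/\ln K$.*

The proof is in Appendix C. The supervised rate holds whenever $K\le H/\epsilon$, so longer outputs make large tag sets *easier*. The English tagging task of Daumé et al., with 45 tags and about 24 words per sentence, lies in this range for $\epsilon\le1/2$.

## 4 NON-ADDITIVE LOSSES

Let $d(y,\theta)$ be the Hamming distance. The normalized $L_p$ norm of the error vector is $(d(y,\theta)/H)^{1/p}$, and observing it reveals $d(y,\theta)$. The difficulty is that a policy's expected loss is no longer determined by its per-step error rates.

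For a uniformly random guess $y$, consider the difference between the observed loss and the loss that $\pi$ predicts:
$$r_\pi=d(y,\theta)-d(y,\pi(x)).\tag{1}$$
Steps where $\pi$ is right cancel. Each step where it is wrong independently contributes $+1$ or $-1$ with probability $1/K$ each, and $0$ otherwise. The law of $r_\pi$ thus depends only on the number of mistakes of $\pi$, and nonlinear functions of $r_\pi$ estimate nonlinear losses.

**Theorem 3.** *Let $H\ge K$ and $1<p<\infty$, and let the observed and evaluated loss be $(d(y,\theta)/H)^{1/p}$. Put $\delta=0$ if $K\le4$ and $\delta=(K/H)^{1/p}$ otherwise. Then $O(L/\epsilon^2)$ episodes suffice for excess loss $\epsilon+\delta$, and regret $O(L^{1/3}T^{2/3})+\delta T$ is attainable. The constants do not depend on $p$, $H$ or $K$.*

The proof is in Appendix D. For binary sequence labeling, in particular, every $L_p$ loss can be learned at the supervised rate.

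## 5 RELATED WORK AND DISCUSSION

Bandit structured prediction was studied by Chang et al. (2015) and Sokolov et al. (2016). The use of residuals, the comparison of single and multiple deviations, and the losses examined here come from Daumé et al. (2018). Shibukawa et al. (2025) bound regret relative to a convex surrogate of linear predictors; we compare to the true loss of an arbitrary class. Chen et al. (2025) study outcome feedback in MDPs under realizability and completeness.

The closest upper bounds are for linear and combinatorial bandits (Cesa-Bianchi & Lugosi, 2012; Bubeck et al., 2012). Algorithm 1 is a score-function estimator with a baseline (Williams, 1992), and design D is essentially the pseudoinverse estimator of Swaminathan et al. (2017). The improvement comes from choosing the sampling distribution so that the baseline is known.

Our lower bounds use two earlier ideas. Cohen et al. (2017) hide the signal under noise shared by all coordinates, which gives the horizon dependence for arbitrary costs. Shamir (2015) puts noise on a coordinate that is costly to switch off, which separates regret from optimization error. Here the adversary can only choose labels, so all noise must be produced through the matrix $C$. That restriction leads to the trichotomy. The form of Theorem 1 recalls the classification of partial monitoring games (Bartók et al., 2014), but for fixed $H$ all our games lie in its $\sqrt T$ class.

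For $H=1$, Hamming loss is bandit multiclass classification. Erez et al. (2024a;b) showed that regret of order $\sqrt{KT}$ is unavoidable for large classes, while the leading $1/\epsilon^2$ term of the sample complexity is free of $K$. We claim no novelty for $H=1$. Random guesses are classical in Mastermind (Chvátal, 1983), where one fixed secret is queried repeatedly. Our use of (1) borrows from second-moment sketches (Alon et al., 1999) and random Fourier features (Rahimi & Recht, 2007). Theorem 3 contrasts with Chen, Han & Wang (2021), who show that with noisy feedback and arbitrary item values, a non-polynomial link forces regret of the order obtained by treating all outputs as separate arms.

The results have several limits. The comparison with supervision is a worst case over classes of a given size, and particular classes can gain more from labels. Every action sequence must be a legal guess, which excludes constrained outputs such as trees. The regret algorithms, and the learners of Theorems 2 and 3, keep a weight for each policy. We have not removed the factor $\ln K$ in Theorem 2 or the term $\delta$ in Theorem 3. Classifying costs that depend on earlier actions, as in general reinforcement learning, remains open.

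## A More Details on Exponential Weights

*Proof of Lemma 1.* We follow Auer et al. (2002). Let $\hat X=X/\gamma$ in episodes with an experiment and $\hat X=0$ otherwise. Put $\tilde X=\max(\hat X,-1/\eta)$, start from uniform weights, and update $w_{t+1,\pi}\propto w_{t,\pi}e^{-\eta\tilde X_{t,\pi}}$. Since $e^{-z}\le1-z+z^2$ for $z\ge-1$, every $\pi$ satisfies
$$\sum_t\big(\langle w_t,\tilde X_t\rangle-\tilde X_{t,\pi}\big)\le\frac L\eta+\eta\sum_t\langle w_t,\tilde X_t^2\rangle .$$
The last sum has expectation at most $VT/\gamma$. Also $0\le\tilde X-\hat X\le\eta\hat X^2$. This difference vanishes if $X\ge-R$ and $\eta\le\gamma/R$, and has mean at most $\eta V/\gamma$ if $\mathbb EX_\pi^2\le V$. The quantity in the lemma is therefore at most $L/\eta+2\eta VT/\gamma$. Take $\eta=\min\{\sqrt{\gamma L/(VT)},\gamma/R\}$. □

*Proof of Proposition 1.* Scale costs to $[0,1]$. Let $p_h(a)=w\{\pi:\pi_h=a\}$ and draw $y_h\sim p_h$ independently. By additivity this guess has the same expected loss as $\pi\sim w$, so we can take $\gamma=1$ at no cost. The estimate
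$$X_\pi=\frac SH\sum_h\Big(\frac{\mathbf 1[y_h=\pi_h]}{p_h(\pi_h)}-1\Big)$$
has mean $\ell(\pi(x),\theta)-\mathbb E\ell(y,\theta)$. Its summands are independent and centered, so it is $(HK,H)$-good. Lemma 1 gives the first claim when $T\ge HL$; otherwise the trivial bound $T$ does.

With per-step costs, use $X_\pi=\frac1H\sum_hC(y_h,\theta_h)\mathbf 1[y_h=\pi_h]/p_h(\pi_h)\ge0$. Its second moment is at most $1+H^{-2}\sum_h1/p_h(\pi_h)$, whose $w$-average is at most $1+K/H$. □

## B Proof of Theorem 1

### B.1 Upper Bounds

We first specify design A. Distributions with a unique optimal action are dense, so every label distribution has an essential optimal action. By the minimax theorem, each row $c_a$ is entrywise at least some mixture $\tilde c_a$ of essential rows. Whenever a policy recommends $a$, we execute this mixture instead. It suffices to compete with these modified policies.

Fix an essential action $a_0$. Since $\tilde c_a-c_{a_0}\in\mathcal V$, we can write
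$$\tilde c_a-c_{a_0}=\sum_{y\in F}\lambda_{a,y}c_y+\beta_a\mathbf 1 .$$
Subtracting a multiple of $q$ from $\lambda_a$ changes only $\beta_a$, so we may assume $\sum_y\lambda_{a,y}=0$. Set $\varphi_a(y)=\lambda_{a,y}/q_y$. In designs B–D, let $\tilde c_a=c_a$.

In all four designs, $\varphi_a$ is bounded, $\mathbb E_\sigma\varphi_a=0$, and
$$\beta_a+\mathbb E_{y\sim\sigma}[\varphi_a(y)C(y,b)]=\tilde c_a(b)-f(b)$$
for a function $f$ that does not depend on $a$. Given $J$, the actions are independent, so only step $h$ contributes to $\mathbb E[(S-H\mu)\varphi_a(y_h)]$. Hence $\mathbb E\hat c_h(a)=\tilde c_a(\theta_h)-f(\theta_h)$, and Algorithm 1 is an experiment.

Apart from a bounded offset, $X_\pi$ is the product of $S-H\mu$ and $\frac1j\sum_{h\in J}\varphi_{\pi_h}(y_h)$. Given $J$, Hoeffding's inequality bounds the sub-Gaussian norm of the second factor by $O(j^{-1/2})$. The first factor has sub-Gaussian norm

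- $O(\sqrt H)$ in design A, where it is centered;
- $O(1)$ in design B, where only one step is random;
- $O(\sqrt H)$ in design C, where its mean is $O(j)$;
- $O(H)$ in design D.

A product of sub-Gaussian variables is sub-exponential, with norm at most the product of the norms. So $X_\pi$ has sub-exponential norm $O(\sqrt\kappa)$.

By Bernstein's inequality and a union bound, the empirical minimizer has expected excess loss $O(\sqrt\kappa(\sqrt{L/T}+L/T))$. This gives $n(\epsilon)\lesssim\kappa L/\epsilon^2$. The experiment is also $(O(\kappa),0)$-good. For $T\ge\kappa L$, Lemma 1 with $\gamma=(\kappa L/T)^{1/3}$ gives regret $O((\kappa L)^{1/3}T^{2/3})$. Proposition 1 and the trivial bound $O(T)$ supply the other terms.

### B.2 What a Total Reveals About One Step

In the next two lemmas the guess $y$ is fixed, and $n\ge1$ is the number of steps at which its action has a non-constant row.

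**Lemma 2.** *Let the labels $\theta_h$ be independent, each taking every value with probability at least $c$. Let $g$ be a function of at most two labels, with $|g|\le1$ and $\mathbb Eg=0$. Then $G=\mathbb E[g\mid S]$ satisfies*
$$\|G\|_2\lesssim\frac{|\mathrm{Cov}(g,S)|}{\sqrt n}+\frac1n,\qquad\mathbb E\big(|G|-\tfrac14\big)_+\lesssim e^{-c'n}.$$

*Proof.* We may assume that $n$ exceeds a constant. Let $X$ be the total cost of the steps on which $g$ depends, so that $\mathrm{Cov}(g,S)=\mathbb E[gX]$.

At least $(n-2)/K$ other steps share an action with a non-constant row. By aperiodicity, there is a constant $r$ such that the total cost of any $r$ of these steps takes two consecutive values, each with probability bounded below. Split these steps into groups of $r$. With constant probability, independently across groups, a group's cost can be generated as a fixed integer plus a fair bit. Thus
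$$S=X+Y+W,$$
where $(M,Y,W)$ is independent of $(g,X)$, $W\sim\mathrm{Bin}(M,\frac12)$ given $(M,Y)$, and $M\gtrsim n$ except with probability $e^{-c'n}$. By Jensen's inequality it suffices to prove both bounds for $G'=\mathbb E[g\mid S,M,Y]$.

Let $b$ be the mass function of $\mathrm{Bin}(M,\frac12)$. On the event $X+W=s$,
$$G'=\frac{\mathbb E[g\,b(s-X)]}{\mathbb E[b(s-X)]}.$$
Put $\rho=s/M-\frac12$. For large $M$, $|\rho|\le\frac14$ and bounded $x$,
$$\frac{b(s-x)}{b(s)}=\Big(\frac{1+2\rho}{1-2\rho}\Big)^x\big(1+O(1/M)\big)=1+4x\rho+O(\rho^2+1/M),$$
and this ratio is bounded below by a constant. Since $\mathbb Eg=0$,
$$|G'|\lesssim|\mathbb E[gX]|\,|\rho|+\rho^2+1/M .$$
Given $M$, the variable $\rho$ has sub-Gaussian norm $O(M^{-1/2})$. Both claims follow, using $|G'|\le1$ on the exceptional events. □

Let $Z$ have density $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$. It has mean zero, $f(\pm1)=0$, and $\mathbb E(f'(Z)/f(Z))^2<\infty$.

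**Lemma 3.** *Suppose that, given $Z$, the labels are independent with laws $\nu_h+Z\Delta_h$, all of whose probabilities are at least $c$. Let $g$ be a function of $Z$ and one label, with $|g|\le1$ and $\mathbb E[g\mid Z]=0$. Suppose $u=\mathrm{Cov}(g,S\mid Z)$ does not depend on $Z$. Then*
$$\|\mathbb E[g\mid S]\|_2\lesssim1/|m|,\qquad\text{where } m=\textstyle\sum_h\langle c_{y_h},\Delta_h\rangle .$$

*Proof.* Let $\xi_h=\Delta_h(\theta_h)/(\nu_h+Z\Delta_h)(\theta_h)$ and $m_h=\langle c_{y_h},\Delta_h\rangle$. Given $Z$, the variable $\xi_h$ is bounded and centered, and has covariance $m_h$ with $S$. So $m_hg-u\xi_h$ is conditionally centered and uncorrelated with $S$. Lemma 2 gives
$$\|\mathbb E[m_hg-u\xi_h\mid S,Z]\|_2\lesssim1/n .$$
If the row of $y_h$ is constant, the left side is zero. Summing over $h$ and averaging out $Z$,
$$\Big\|m\,\mathbb E[g\mid S]-u\,\mathbb E\big[\textstyle\sum_h\xi_h\mid S\big]\Big\|_2\lesssim1 .$$
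Now $\sum_h\xi_h+f'(Z)/f(Z)$ is the $z$-derivative of the log joint density of $(Z,\theta)$. That density vanishes at $z=\pm1$, so this variable has mean zero given $\theta$, and hence given $S$. Therefore $\|\mathbb E[\sum_h\xi_h\mid S]\|_2\le\|f'(Z)/f(Z)\|_2\lesssim1$. Since $|u|\lesssim1$, the lemma follows. □

### B.3 From One Input to a Policy Class

Call the first $H_1=\lfloor H/2\rfloor$ steps *signal steps* and the rest *noise steps*.

**Lemma 4.** *Fix $A\ge2$, $\epsilon\le1$, and numbers $D,s>0$ with $s\le2D/\epsilon^2$. Suppose there are label distributions $P_v$ for $v\in[A]^{H_1}$, a division of guesses into cheap and costly ones with at least one cheap, and a map $y\mapsto\hat v(y)\in[A]^{H_1}$. Let $\mathrm{err}(y,v)$ be the fraction of coordinates where $\hat v(y)$ and $v$ differ. Assume:*

*(i) Under $P_v$, the expected loss of $y$ exceeds that of the best guess by $\gtrsim\epsilon\cdot\mathrm{err}(y,v)+\mathbf 1[y\text{ costly}]$.*

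*(ii) Let $v$ be uniform. Suppose a learner makes at most $T_0$ guesses on independent draws from $P_v$, never more than $Q$ of them costly, where $T_0\epsilon^2/D+Q/s\le cH$. Then its next guess has expected $\mathrm{err}$ at least $1/4$.*

*Let $N\ge A^H$ and $L'=L/\ln A$. Then the minimax excess loss is $\gtrsim\epsilon$ if $T\le c'sL'$, and $\mathrm{Reg}(T)\gtrsim\epsilon T$ if $T\le c'L'\min\{D/\epsilon^2,s/\epsilon\}$.*

*Proof.* Take $k=\lfloor L'/H_1\rfloor\asymp L'/H$ inputs, each with its own independent uniform $v$. For each of the at most $N$ joint values, let $\Pi$ contain the policy that makes a best guess on every input. When studying one input, episodes on the others can be treated as the learner's private randomness.

For excess loss, draw inputs uniformly and condition on their sequence. Each input appears at most $2T/k$ times with probability at least $1/2$. On that event (ii) applies with $T_0=Q=2T/k$, and (i) gives the claim.

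For regret, present the inputs in rotation, and fix one that appears $T_x\le T/k+1$ times. Let $Q=\lfloor\epsilon T/k\rfloor$. Consider the learner that imitates the given one until it is about to make costly guess number $Q+1$ on this input, and is cheap thereafter. Condition (ii) applies to each of its guesses, with $T_0=T/k$.

If the switch has probability at least $1/8$, the original learner's regret on this input is $\gtrsim Q+1\ge\epsilon T_x/2$. Otherwise each of its guesses has expected $\mathrm{err}$ at least $1/8$, and its regret is again $\gtrsim\epsilon T_x$. Sum over inputs. The bound holds on average over random sequences, hence for some fixed sequence. □

### B.4 Lower Bounds

We choose three directions in the space of label distributions, each orthogonal to $\mathbf 1$.

*Signal.* Choose $U$ such that $\langle c_a,U\rangle$ is not the same for all essential $a$. When $\kappa=\sqrt H$, we can and do also require $U\perp\mathcal V$. The closed regions where the essential actions are optimal cover the connected open simplex, and each meets it. So two essential actions $a_+,a_-$ are both optimal at some full-support $\nu_1$ and satisfy $\langle c_{a_-}-c_{a_+},U\rangle>0$.

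For any action, its suboptimality gaps under $\nu_1+\epsilon U$ and $\nu_1-\epsilon U$ sum to at least $\epsilon\langle c_{a_-}-c_{a_+},U\rangle$. We can therefore give each action a sign such that its gap under the opposite sign is $\gtrsim\epsilon$. Applied to the signal steps, these signs define $\hat v(y)$.

*Noise on signal steps.* Tucker's theorem (1956) states that for any finite family of vectors $\bar c_a$ there are $q\ge0$ and $\Delta$ with $\sum_aq_a\bar c_a=0$, $\langle\bar c_a,\Delta\rangle\ge0$ and $q_a+\langle\bar c_a,\Delta\rangle>0$ for all $a$. Apply it to the rows projected orthogonally to $\mathbf 1$. We obtain $\Delta_1$ with $\langle c_a,\Delta_1\rangle\ge0$ for all $a$, strictly for $a\notin F$.

*Noise on noise steps.* Choose an essential $a_0$ with a non-constant row, a full-support $\nu_0$ at which it is uniquely optimal, and $\Delta_0$ with $\langle c_{a_0},\Delta_0\rangle>0$. A guess is *cheap* if it plays $a_0$ on all but a sufficiently small constant fraction of the noise steps. The fraction is chosen so that cheap guesses have $\sum_{h>H_1}\langle c_{y_h},\Delta_0\rangle\gtrsim H$.

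For $v\in\{\pm1\}^{H_1}$ and $\epsilon\le1/4$, define $P_v$ as follows. Draw independent copies $Z_0,Z_1$ of $Z$. Then draw independent labels, with law $\nu_1+Z_1\Delta_1+\epsilon v_hU$ on signal steps and $\nu_0+Z_0\Delta_0$ on noise steps. Scale the three directions so that all probabilities are at least a constant $c$ and $\|U\|_\infty\le c$. Since $\mathbb EZ=0$, condition (i) of Lemma 4 holds.

Fix a guess and a signal step $i$. Let $g_i=U(\theta_i)/P_v(\theta_i\mid Z_1)$. Given $(Z_0,Z_1)$, it is centered and has covariance $\langle c_{y_i},U\rangle$ with $S$. Flipping $v_i$ multiplies the law of $S$ by $1-2\epsilon v_i\mathbb E[g_i\mid S]$. Using $-\ln(1-z)\le z+z^2$ for $|z|\le\frac12$, the resulting KL divergence is at most $4\epsilon^2I_i$, where
$$I_i=\|\mathbb E[g_i\mid S]\|_2^2 .$$
Conditioning additionally on $Z_0$ or $Z_1$ can only increase this norm, so Lemmas 2 and 3 apply. For a cheap guess, Lemma 3 applied to $Z_0$ gives $I_i\lesssim1/H^2$. For an arbitrary guess, we claim that
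$$\textstyle\sum_iI_i\lesssim1/\kappa .\tag{2}$$

- If $\kappa=1$, then $I_i=0$ at steps with a constant row. At the at most $n$ other steps, Lemma 2 gives $I_i\lesssim1/n$.
- If $\kappa=H$, then $F$ is empty. Lemma 3 applied to $Z_1$ has $m\gtrsim H$, so $I_i\lesssim1/H^2$.
- If $\kappa=\sqrt H$, no row is constant, so $n=H$. Suppose $j$ signal steps use actions outside $F$. At the other signal steps $\langle c_{y_i},U\rangle=0$, and Lemma 2 gives $I_i\lesssim1/H^2$. At these $j$ steps, Lemma 2 gives $I_i\lesssim1/H$, and Lemma 3 applied to $Z_1$ gives $I_i\lesssim1/j^2$. Thus $\sum_iI_i\lesssim1/H+\min\{j/H,1/j\}\lesssim1/\sqrt H$.

Now consider a learner as in condition (ii). By the chain rule and (2), the KL divergence between its transcripts under $v$ and under $v$ with coordinate $i$ flipped, averaged over $v$ and $i$, is
$$\lesssim T_0\frac{\epsilon^2}{H^2}+Q\frac{\epsilon^2}{H\kappa}.$$
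When this average is at most $1/8$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$. The expected $\mathrm{err}$ is then at least $3/8$. So (ii) holds with $A=2$, $D=H$ and $s=\kappa/\epsilon^2$.

Lemma 4 gives $n(\epsilon)\gtrsim\kappa L/\epsilon^2$ after rescaling $\epsilon$ by a constant. It gives the regret bound on taking $\epsilon=c\min\{1,\sqrt{HL/T},(\kappa L/T)^{1/3}\}$. □

## C Proof of Theorem 2

### C.1 Upper Bounds

It suffices to construct an $(O(1),O(K/H))$-good experiment. Lemma 1 with $\gamma=1$ then gives the sample complexity. With $\gamma=\max\{(L/T)^{1/3},\sqrt{KL/(HT)}\}$ it gives the middle regret term; if this $\gamma$ exceeds one, that term exceeds $T$. Proposition 1 gives the last term.

**The case $K\le H$.** Guess uniformly and let $X_\pi=Kr_\pi^2/(2H)$, with $r_\pi$ as in (1). Then $\mathbb EX_\pi=d(\pi(x),\theta)/H$ and
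$$\mathbb Er_\pi^4\le3(2H/K)^2+2H/K,\tag{3}$$
so $\mathbb EX_\pi^2\le4$.

**The case $K>H$.** Let $p_h(a)=w\{\pi:\pi_h=a\}$. Call tag $a$ *heavy* at step $h$ if $p_h(a)\ge H/K$, and *light* otherwise. Let $A^+_\pi$ and $A^-_\pi$ count the steps at which $\pi$ is correct with a heavy and with a light tag. Its loss is $1-(A_\pi^++A_\pi^-)/H$. We give one procedure for each count. The experiment picks one by a fair coin and doubles its output. Write $M=H-S$ for the observed number of matches.

*Heavy tags.* Pick $h$ uniformly, play $a\sim p_h$ there, and play uniformly elsewhere. Let $\rho=(1-1/K)^{H-1}\ge1/e$ and $Y=1-\mathbf 1[M=0]/\rho$. If $a=\theta_h$, then $Y=1$. Otherwise $Y$ has mean zero and second moment $(1-\rho)/\rho\le eH/K$. Put
$$X_\pi=-Y\,\frac{\mathbf 1[\pi_h=a,\ a\text{ heavy at }h]}{p_h(a)}.$$
Then $\mathbb EX_\pi=-A^+_\pi/H$ and $X_\pi\ge-K/H$. Each step has at most $K/H$ heavy tags, so
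$$\sum_\pi w_\pi\mathbb EX_\pi^2=\frac1H\sum_h\sum_{a\text{ heavy}}\mathbb E[Y^2\mid h,a]\le1+e .$$

*Light tags.* Guess uniformly. Let $\Lambda$ be the set of steps at which $\pi_h$ is light, and $M_\pi=\sum_{h\in\Lambda}\mathbf 1[y_h=\pi_h]$. Define
$$W=(M-M_\pi)^2-\mathbf 1[M\ge1]-\mathbf 1[M_\pi\ge1].$$
The laws $M\sim\mathrm{Bin}(H,1/K)$ and $M_\pi\sim\mathrm{Bin}(|\Lambda|,1/K)$ are known, and $\mathbb E[MM_\pi]=(H-1)|\Lambda|/K^2+A_\pi^-/K$. Hence $\mathbb EW=\beta_\pi-2A^-_\pi/K$, where
$$\beta_\pi=\mathbb E\big[M^2-\mathbf 1[M\ge1]\big]+\mathbb E\big[M_\pi^2-\mathbf 1[M_\pi\ge1]\big]-2(H-1)|\Lambda|/K^2$$
is known and $|\beta_\pi|\lesssim(H/K)^2$. Put $X_\pi=\frac K{2H}(W-\beta_\pi)$. It has mean $-A_\pi^-/H$, and $X_\pi\ge-O(K/H)$ because $W\ge-2$.

Note that $W=0$ unless $M+M_\pi\ge2$, and that $|W|\le(M+M_\pi)^2$. Each step independently contributes at most two to $M+M_\pi$, and contributes at all with probability at most $2/K$. The event that exactly one step contributes, and contributes two, has probability at most $A^-_\pi/K$. The event that $i\ge2$ steps contribute has probability at most $(2H/K)^i/i!$. Therefore
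$$\mathbb EW^2\lesssim A^-_\pi/K+(H/K)^2,\qquad\mathbb EX_\pi^2\lesssim1+KA^-_\pi/H^2 .$$
Finally, $\sum_\pi w_\pi A^-_\pi=\sum_hp_h(\theta_h)\mathbf 1[\theta_h\text{ light at }h]\le H^2/K$. The average second moment is thus $O(1)$.

### C.2 Lower Bounds

We apply Lemma 4 with $A=K$, $\epsilon\le1/4$, and $\hat v(y)$ the signal part of $y$. Under $P_v$, each signal label independently equals $v_h$ with probability $\epsilon$ and is uniform otherwise. Given an independent copy of $Z$, each noise label independently equals 1 with probability $3/4+Z/8$ and 2 otherwise. A guess is cheap if it plays 1 on at least three quarters of the noise steps. Condition (i) holds.

Put $b=(1-\epsilon)/K$. A signal step $i$ is matched with probability $b+\epsilon$ if $y_i=v_i$, and with probability $b$ otherwise. Consider the reference feedback process in which step $i$ is matched with probability $b$ whatever is guessed. It does not depend on $v_i$, and differs from $P_v$ only in episodes with $y_i=v_i$. We bound the divergence $\mathrm{KL}(\text{reference}\,\|\,P_v)$ in such an episode.

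*Any guess.* By data processing, the divergence is at most $\mathrm{KL}(\mathrm{Ber}(b)\,\|\,\mathrm{Ber}(b+\epsilon))\le4\epsilon$.

For a second bound, note that $m\ge(H_1-1)/2$ other signal steps share a match probability $t\in\{b,b+\epsilon\}$. By data processing it suffices to compare $P=\mathrm{Bin}(m,t)*\mathrm{Ber}(b)$ with $P'=\mathrm{Bin}(m,t)*\mathrm{Ber}(b+\epsilon)$. One of these is $\mathrm{Bin}(m+1,t)$. The density of the other with respect to it, at $x$, is
$$1\pm\epsilon\,\frac{x-(m+1)t}{(m+1)t(1-t)},$$
which has $\chi^2$ divergence $\epsilon^2/((m+1)t(1-t))$. Since $P\le2P'$ pointwise, we have $\chi^2(P\|P')\le2\chi^2(P'\|P)$. So in either case $\mathrm{KL}(P\|P')\le\chi^2(P\|P')\lesssim\epsilon^2K/H$.

*Cheap guesses.* Let $W$ count matches on the noise steps. By data processing it suffices to compare $W+\mathrm{Ber}(b)$ with $W+\mathrm{Ber}(t)$, where $t=b+\epsilon\in[1/K,3/4]$.

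Let $\zeta$ be an independent fair bit and $G=\mathbb E[2\zeta-1\mid W+\zeta]$. The noise steps together with $\zeta$ form a two-label problem with rows $(0,1)$, $(1,0)$ and a constant row. Lemmas 2 and 3 apply to it with absolute constants and $n,|m|\gtrsim H$. Together with Jensen's and Markov's inequalities, they give
$$\mathbb EG^2\lesssim1/H^2,\qquad\Pr(|G|>1/2)\lesssim e^{-c'H}.$$
For any $z\in[0,1]$, the variable $W+\mathrm{Ber}(z)$ has density $1+(2z-1)G$ with respect to $W+\zeta$. At $z=t$ this density is at least $1/K$. The divergence is therefore at most
$$4\epsilon^2\,\mathbb E\frac{G^2}{1+(2t-1)G}\le8\epsilon^2\,\mathbb EG^2+4\epsilon^2K\Pr(|G|>1/2)\lesssim\frac{\epsilon^2}{H^2},$$
where the last step uses $\ln K\le cH$.

Under the reference process the guesses are independent of $v_i$, so each has $y_i=v_i$ with probability $1/K$. For a learner as in condition (ii), the divergence between transcripts, averaged over $v$, is thus
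$$\lesssim T_0\frac{\epsilon^2}{KH^2}+Q\min\Big\{\frac\epsilon K,\frac{\epsilon^2}H\Big\}.$$
When this average is at most $1/8$, Pinsker's inequality shows that the next guess has $y_i=v_i$ with probability at most $1/K+1/4\le3/4$. So (ii) holds with $D=HK$ and $s=1/\epsilon^2+K/(H\epsilon)$.

Lemma 4 gives the sample complexity bound after rescaling $\epsilon$. It gives the regret bound on taking
$$\epsilon=c\min\Big\{1,\ \sqrt{HKL'/T},\ \max\big\{(L'/T)^{1/3},\sqrt{KL'/(HT)}\big\}\Big\}.\qquad\square$$

## D Proof of Theorem 3

Let $\alpha=1/p$ and $\lambda(ds)=\frac{\alpha}{\Gamma(1-\alpha)}s^{-1-\alpha}\,ds$. We use the identity
$$t^\alpha=\int_0^\infty(1-e^{-st})\,\lambda(ds),\qquad t\ge0.\tag{4}$$
Guess uniformly, form $r_\pi$ as in (1), and write $d=d(\pi(x),\theta)$. By independence of the steps,
$$\mathbb E\cos(\omega r_\pi)=\Big(1-\frac2K(1-\cos\omega)\Big)^{d}.$$
Let $s_0=\infty$ if $K\le4$, and $s_0=-\ln(1-4/K)\ge4/K$ otherwise. For $s<s_0$ there is $\omega_s\in[0,\pi]$ with $1-\cos\omega_s=\frac K2(1-e^{-s})$, and then $\mathbb E\cos(\omega_sr_\pi)=e^{-sd}$. Define
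$$X_\pi=H^{-\alpha}\int_0^{s_0}\big(1-\cos(\omega_sr_\pi)\big)\,\lambda(ds)\ge0 .$$
By (4) and $\Gamma(1-\alpha)\ge1$,
$$0\le(d/H)^\alpha-\mathbb EX_\pi\le H^{-\alpha}\lambda([s_0,\infty))\le(Hs_0)^{-\alpha}\le\delta .$$

For an integer $r$ we have $1-\cos(\omega r)\le r^2(1-\cos\omega)$. Hence
$$1-\cos(\omega_sr)\le\min\{2,sKr^2/2\}\le4\big(1-e^{-sKr^2/4}\big).$$
Applying (4) again gives $X_\pi\le4(Kr_\pi^2/(4H))^\alpha\le4+Kr_\pi^2/H$. By (3) and $K\le H$, $\mathbb EX_\pi^2=O(1)$.

We therefore have an $(O(1),0)$-good experiment for the loss $\mathbb EX_\pi$, which lies within $\delta$ below the true loss. The proof of Lemma 1 does not use additivity. Applying it with $\gamma=1$, and with $\gamma=\min\{1,(L/T)^{1/3}\}$, proves the two claims. □
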